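# Model Identification and Out-of-Sample Prediction of PCR: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Shah and Shen proved that principal component regression (PCR) recovers the minimum-norm model of a fixed design whose covariates are noisy and partly missing. We prove their theorem in about a page, with fewer hypotheses and a smaller bound. The proof applies an exact formula for the error to a single operator-norm estimate. It needs no columnwise matrix recovery bound, no sin Θ theorem and no concentration of quadratic forms. Missing data are handled by observing that estimating the sampling rate only centers the coefficients of a Bernoulli sum. The same formula gives the out-of-sample prediction theorem of those authors, with one necessary correction to its statement.

## 1 Introduction

This paper concerns linear regression with deterministic covariates $x_i\in\mathbb R^p$ that are seen only through noise and a random mask. The model is
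$$y_i=\langle x_i,\beta^*\rangle+\varepsilon_i,\qquad z_i=(x_i+w_i)\circ\pi_i. \tag{1}$$
Here $\varepsilon_i$ and $w_i$ are noise, $\circ$ is the entrywise product, and the zeros of $\pi_i\in\{0,1\}^p$ mark missing entries. The dimension $p$ may exceed the sample size $n$.

Agarwal, Shah and Shen [1] showed that PCR identifies the projection of $\beta^*$ onto the span of the covariates, and deduced guarantees for prediction. Their analysis controls every column of the de-noised covariate matrix and uses about a dozen lemmas. We ask how much of this is needed.

> **Q1:** Does model identification follow from the operator norm of the covariate error alone?
>
> **Q2:** Does the resulting argument extend to out-of-sample prediction?

### 1.1 Contributions

*Model identification.* We answer Q1 affirmatively and obtain the main theorem of [1], Theorem 4.1 there, at full strength. The proof consists of two lemmas of a few lines each, together with Weyl's inequality and the basic subgaussian tail and net bounds. It also removes the $\ell_1$-norm from the conclusion and the separate lower bound on the sampling rate from the hypotheses. The linear algebra is classical [9], and the sharper rate is known for fully observed, well-conditioned designs [5]. Section 5 gives details.

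*Out-of-sample prediction.* For Q2, we reuse the error formula to derive both bounds of [1, Theorem 4.2]. The statement there omits a term that vanishes when the test covariates lie in the span of the training covariates. We show that this term is needed in general.

### 1.2 Organization

Sections 2 and 3 give the estimator and the assumptions. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 concludes. Appendix A proves the main theorem and Appendix B treats prediction. Appendix C lists the standard inequalities used. No result of [1] is used in any proof.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $A^\dagger$ for the pseudoinverse. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

A random variable $\xi$ is *$\tau$-subgaussian* if $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. A random matrix $G$ is $\tau$-subgaussian if $u^\top Gv$ is so for all fixed unit vectors $u,v$. Vectors count as one-column matrices. The Orlicz norm of a random vector is $\|w\|_{\psi_2}=\sup_{\|v\|=1}\|\langle w,v\rangle\|_{\psi_2}$.

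## 2 Principal Component Regression

### 2.1 Observations

The training data are $y\in\mathbb R^n$ and the matrix $Z\in\mathbb R^{n\times p}$ with rows $z_1,\dots,z_n$. The test data form the matrix $Z'\in\mathbb R^{m\times p}$ with rows $z_{n+1},\dots,z_{n+m}$. The masks are known. Let $\hat\rho$ and $\hat\rho'$ be the observed fractions of the two matrices.

### 2.2 Description of Algorithm

Put $\tilde Z=Z/\hat\rho$ and $\tilde Z'=Z'/\hat\rho'$, with $0/0=0$. For a matrix $M$, let $M^k$ be its singular value decomposition truncated to the $k$ leading terms, with ties broken by a fixed rule. PCR with parameters $(k,\ell)$ returns
$$\hat\beta=(\tilde Z^k)^\dagger y,\qquad \hat y'=\tilde Z'^{\,\ell}\hat\beta .$$
If the mean test responses are known to lie in $[-b,b]$, clipping each entry of $\hat y'$ to that interval gives $\hat y^{\rm trunc}$.

## 3 Problem Setup

Let $X\in\mathbb R^{n\times p}$ and $X'\in\mathbb R^{m\times p}$ hold the latent training and test covariates. Their ranks are $r,r'\ge1$, and their smallest nonzero singular values are $s_r$ and $s'_{r'}$. We adopt the assumptions of [1].

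**Assumption 3.1 (Response noise).** Each $\varepsilon_i$ has mean zero and $\|\varepsilon_i\|_{\psi_2}\le\sigma$.

**Assumption 3.2 (Covariate noise and mask).** Each $w_i$ has mean zero and $\|w_i\|_{\psi_2}\le K$. Each $\pi_{ij}$ is Bernoulli with mean $\rho\in(0,1]$. All the $\varepsilon_i$, $w_i$ and $\pi_{ij}$ are mutually independent.

The coordinates of a single $w_i$ may be dependent. The additional hypothesis $\|\mathbb E w_iw_i^\top\|\le\gamma^2$ of [1] is not needed, and $\gamma\geq 0$ appears below only for comparison.

**Assumption 3.3 (Bounded covariates).** All entries of $X$ and $X'$ lie in $[-1,1]$.

## 4 Main Results

Let $H$ and $H'$ be the orthogonal projections onto the row spaces of $X$ and $X'$, and let $H_\perp=I-H$. The estimand is $\beta=H\beta^*$, written $\tilde\beta^*$ in [1]. Set
$$\kappa=K+1,\qquad \mathsf{snr}=\frac{\rho s_r}{\sqrt n+\sqrt p},\qquad \mathsf{snr}_{\rm test}=\frac{\rho s'_{r'}}{\sqrt m+\sqrt p}.$$

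### 4.1 Model Identification

**Theorem 4.1.** *There is an absolute constant $C_0\ge2$ with the following property. Suppose Assumptions 3.1–3.3 hold, $k=r$, and $\mathsf{snr}\ge C_0\kappa$. Then, with probability $1-O((np)^{-10})$,*
$$\|\hat\beta-\beta\|^2\lesssim R:=\frac{\kappa^2\|\beta\|^2}{\mathsf{snr}^2}+\frac{\sigma^2(r+\log(np))}{s_r^2}. \tag{2}$$
*If $|\langle x_i,\beta^*\rangle|\le d$ for all $i\le n$, then also $\|\beta\|\le d\sqrt n/s_r$ and $\|\beta\|_1\le d\sqrt{np}/s_r$.*

*Interpretation.* The first term of $R$ is the cost of corrupted covariates, and the second is the usual cost of response noise. No separate condition on $\rho$ is required. Indeed, $s_r\le\|X\|_F\le\sqrt{np}$ and $\mathsf{snr}\ge2$ already give
$$\rho\sqrt{np}\ge2(\sqrt n+\sqrt p),\qquad\text{and hence}\qquad \rho^2(n\wedge p)\ge4. \tag{3}$$

**Corollary 4.1 (the bound of [1, Theorem 4.1]).** *In the setting of Theorem 4.1, with probability $1-O((np)^{-10})$, we have $\|\hat\beta-\beta\|^2\le\delta_\beta$, where*
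$$\delta_\beta=C\kappa^4(\gamma+1)^2(\sigma^2+1)\log(np)\left\{\frac{\|\beta\|^2}{\mathsf{snr}^2}+\frac{\sqrt n\|\beta\|_1}{(n\vee p)\,\mathsf{snr}^2}+\frac{r(1\vee\|\beta\|_1^2)}{(n\vee p)\,\mathsf{snr}^2}+\frac{\|\beta\|_1^2}{\mathsf{snr}^4}\right\}.$$

*Proof.* By (3), $\log(np)\ge1$, so $r+\log(np)\le2r\log(np)$. Also $s_r^2\ge(n\vee p)\,\mathsf{snr}^2$. Thus the first and third terms of $\delta_\beta$ already dominate $R$. ∎

The hypothesis $\mathsf{snr}\ge C(K+1)(\gamma+1)$ of [1] implies ours, so this recovers the whole of that theorem.

### 4.2 Out-of-sample Prediction

Let $\mathrm{MSE}_{\rm test}=\|\hat y'-X'\beta^*\|^2/m$, and define $\mathrm{MSE}^{\rm trunc}_{\rm test}$ likewise from $\hat y^{\rm trunc}$. Put $L=\log((n\vee m)p)$, $\Delta_0=\|X'H_\perp\beta^*\|^2/m$, and
$$\begin{aligned}R_{\rm test}={}&p\|H_\perp H'\|^2R+\frac{p(r+L)}{s_r^2}\Big(\sigma^2+\frac{\kappa^2\|\beta\|^2}{\rho^2}\Big)+\frac{\kappa^4p\|\beta\|^2}{\mathsf{snr}^4}\\&+\frac{\kappa^2L(1\vee p/m)}{\rho}R+\frac{\kappa^4L\|\beta\|_1^2}{\mathsf{snr}_{\rm test}^2}.\end{aligned} \tag{4}$$

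**Theorem 4.2.** *In the setting of Theorem 4.1, take $\ell=r'$. With probability $1-O(((n\wedge m)p)^{-10})$,*
$$\mathrm{MSE}_{\rm test}\lesssim\Delta_0+R_{\rm test}.$$
*If $|\langle x_i,\beta^*\rangle|\le b$ for all $i>n$, then*
$$\mathbb E\,\mathrm{MSE}^{\rm trunc}_{\rm test}\lesssim\Delta_0+R_{\rm test}+b^2((n\wedge m)p)^{-10}.$$

**Corollary 4.2.** *If moreover $\|\beta\|_1\gtrsim1$, then*
$$R_{\rm test}\lesssim p\,\delta_\beta\|H_\perp H'\|^2+\kappa^4(\sigma^2+1)L\left(\frac{r(1\vee p/m)}{\rho^2\,\mathsf{snr}^2}+\frac{r'}{\mathsf{snr}_{\rm test}^2\wedge m}+\frac{n\vee p}{\mathsf{snr}^4}\right)\|\beta\|_1^2. \tag{5}$$

*Proof.* For the first term of (4), use $R\lesssim\delta_\beta$. For the second, use $p/(\rho^2s_r^2)\le\mathsf{snr}^{-2}$ and $r+L\le2rL$. For the fourth, $r+\log(np)\le3(n\vee p)$ gives $R\lesssim(\kappa^2\|\beta\|^2+\sigma^2)/\mathsf{snr}^2$. Now apply $1\vee\|\beta\|\lesssim\|\beta\|_1$ throughout. ∎

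*Interpretation.* Both bounds in [1, Theorem 4.2] consist of the right side of (5), with a larger noise constant, plus further nonnegative terms. The one in expectation includes the same $b^2$ term as ours. Both therefore follow whenever $\Delta_0=0$. This covers $\beta^*=\beta$, which is the target actually used in the proof in [1]. It also covers $\operatorname{rowspan}(X')\subseteq\operatorname{rowspan}(X)$.

The statement in [1] has no term $\Delta_0$, but the term cannot be dropped. If the inclusion fails, choose $v$ with $Xv=0$ and $X'v\ne0$, and replace $\beta^*$ by $\beta^*+\lambda v$. The data, $\beta$ and the claimed high-probability bound are unchanged, while $\mathrm{MSE}_{\rm test}\to\infty$ as $\lambda\to\infty$.

## 5 Related Works

### 5.1 Principal Component Regression

*Model identification.* The proof in [1] starts from the optimality inequality for least squares and bounds $\|(\tilde Z^r-X)\beta\|$ by $\|\beta\|_1$ times the largest column norm of $\tilde Z^r-X$. Controlling that norm takes covariance concentration, Wedin's sin Θ theorem, the Hanson–Wright inequality and a relative error estimate for $\hat\rho$. A second Hanson–Wright argument handles the cross term created by the optimality inequality. Appendix A needs none of these steps, because an exact formula has no cross term and the operator norm suffices.

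Agarwal, Harris, Whitehouse and Wu [2] removed the $\ell_1$-norm for regularized PCR with adaptively collected data. They use subspace perturbation and self-normalized martingale bounds. Their estimate carries the squared condition number of $X$, so it does not imply Corollary 4.1.

The closest result is due to Shen [5, Theorem 2 and Lemma S6]. It gives the rate (2) for fully observed covariates with independent noise entries and a balanced spectrum, and the improved rate in that case should be credited there. We compare with its statement only. We have not examined its supplementary proof, which may also use the classical decomposition below. A slower rate under similar restrictions appears in [3, Lemma S8].

The theorem of [1] allows arbitrary spectra, dependent coordinates and an unknown sampling rate, and we know of no other proof in that generality. Here the spectrum enters only through $s_r$, and the other two features cost only Lemma A.2 and one scalar tail bound.

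*Out-of-sample prediction.* Two ideas in Appendix B come from [1]: splitting the estimation error along $H$ and $H_\perp$, and replacing an empirical projection by its deterministic counterpart before applying concentration.

### 5.2 Perturbation Theory and Random Matrices

Lemma A.1 is an instance of Wedin's perturbation theory for pseudoinverses of equal rank [9]. See Hansen [4] for truncated singular value decompositions in least squares. Lemma B.1 is an elementary case of the sin Θ bound [8]. We prove both and claim neither as new.

The net bound is a textbook argument [7]. Truncating rows and applying the matrix Chernoff inequality [6], as in Lemma B.2, is also standard. Our contribution is the reduction of the theorems of [1] to these facts, including the centering identity (9).

## 6 Conclusion

Model identification by PCR needs only that the de-noised matrix have rank at most $r$, be independent of the response noise, and be close to $X$ in operator norm. Lemma A.1 makes no reference to how that matrix was produced. It therefore applies to any other matrix completion method with these three properties.

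## Appendix A. Proof of Theorem 4.1

*Key lemmas.* The first lemma is deterministic. The second compares $Z$ directly with the random matrix $\hat\rho X$, rather than with its mean $\rho X$.

**Lemma A.1.** *Let $A\in\mathbb R^{n\times p}$ have rank at most $r$, and suppose $\delta:=\|A-X\|/s_r\le1/2$. With $\hat P=AA^\dagger$,*
$$\|A^\dagger y-\beta\|\le3\delta\|\beta\|+2\|\hat P\varepsilon\|/s_r .$$

**Lemma A.2.** *The matrix $Z-\hat\rho X$ is $C\kappa$-subgaussian.*

*Completing the proof.* Let $A=\tilde Z^r$ and $E=\tilde Z-X$, and let $\hat U$ hold the $r$ leading left singular vectors of $\tilde Z$. With probability $1-O((np)^{-10})$,
$$\hat\rho\ge\rho/2,\qquad \|Z-\hat\rho X\|\lesssim\kappa\sqrt{n+p},\qquad \|\hat U^\top\varepsilon\|\lesssim\sigma\sqrt{r+\log(np)}. \tag{6}$$
The first inequality fails with probability at most $e^{-\rho^2np/2}\le e^{-(n+p)}$, by Fact C.2 and (3). The second follows from Lemma A.2 and Fact C.3 with $t=n+p$. For the third, condition on $\tilde Z$, which is independent of $\varepsilon$. Then $\hat U^\top\varepsilon\in\mathbb R^r$ is $C\sigma$-subgaussian, and Fact C.3 applies with $t=10\log(np)$.

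Since $X$ has rank $r$, Weyl's inequality gives $\|\tilde Z-A\|\le\|E\|$, so $\|A-X\|\le2\|E\|$. On the event (6), therefore,
$$\delta\le\frac{2\|E\|}{s_r}=\frac{2\|Z-\hat\rho X\|}{\hat\rho s_r}\lesssim\frac{\kappa}{\mathsf{snr}}. \tag{7}$$
For $C_0$ large enough, $\delta\le1/2$. Lemma A.1 and $\|\hat P\varepsilon\|\le\|\hat U^\top\varepsilon\|$ now give (2).

The last claims follow from $s_r\|\beta\|\le\|X\beta\|=\|X\beta^*\|\le d\sqrt n$ and $\|\beta\|_1\le\sqrt p\|\beta\|$. ∎

### A.1 Proof of Lemma A.1

By Weyl's inequality, the $r$-th singular value of $A$ is at least $s_r/2$, so $\|A^\dagger\|\le2/s_r$. Let $D=A-X$, and let $h=\beta-A^\dagger A\beta$ be the orthogonal projection of $\beta$ onto $\ker A$. Since $y=A\beta+\varepsilon-D\beta$ and $A^\dagger=A^\dagger\hat P$,
$$A^\dagger y-\beta=A^\dagger\hat P(\varepsilon-D\beta)-h. \tag{8}$$
The first term has norm at most $2\|\hat P\varepsilon\|/s_r+2\delta\|\beta\|$. For the second, $Ah=0$ gives $Hh=X^\dagger Xh=-X^\dagger Dh$, so $\|Hh\|\le\delta\|h\|$. As $\beta=H\beta$,
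$$\|h\|^2=\langle h,\beta\rangle=\langle Hh,\beta\rangle\le\delta\|h\|\|\beta\|.$$
Hence $\|h\|\le\delta\|\beta\|$. ∎

### A.2 Proof of Lemma A.2

Fix unit vectors $u,v$. Put $c_{ij}=u_iX_{ij}v_j$, and let $\bar c$ be the average of these $np$ numbers. Since $\hat\rho\sum c_{ij}=\bar c\sum\pi_{ij}$ and $\sum(c_{ij}-\bar c)=0$,
$$u^\top(Z-\hat\rho X)v=\sum_iu_i\langle w_i,\pi_i\circ v\rangle+\sum_{i,j}(\pi_{ij}-\rho)(c_{ij}-\bar c). \tag{9}$$
Given the mask, the first sum is $CK$-subgaussian, because the $w_i$ are independent and $\|\pi_i\circ v\|\le1$. The second sum depends only on the mask. It is $\tfrac12$-subgaussian, because $\sum(c_{ij}-\bar c)^2\le\sum c_{ij}^2\le1$. Integrating first over the $w_i$ and then over the mask bounds the moment generating function of (9) by $\exp(\lambda^2(C^2K^2+\tfrac14)/2)$. ∎

## Appendix B. Proof of Theorem 4.2

Keep $A,D,E,\hat P,\delta,h$ from Appendix A, and put $P=XX^\dagger$. Primes denote the corresponding test quantities, so $A'=\tilde Z'^{\,r'}$, $D'=A'-X'$ and $\delta'=\|D'\|/s'_{r'}$. With $\eta=\hat\beta-\beta$,
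$$\hat y'-X'\beta^*=X'\eta+D'\eta+D'\beta-X'H_\perp\beta^*. \tag{10}$$
The last term gives $\Delta_0$. We bound the other three.

*Key lemmas.* The second lemma below serves only to obtain the stated dependence on $\rho$.

**Lemma B.1.** *For any $A$ of rank at most $r$, with no restriction on $\delta$, and any vector $g$,*
$$\|(I-\hat P)P\|\le\delta,\qquad \|\hat Pg\|\le\|Pg\|+(1\wedge2\delta)\|g\|.$$

**Lemma B.2.** *Let $N'=Z'-\hat\rho'X'$ and suppose $\rho^2p\ge4$. With probability $1-O((mp)^{-10})$,*
$$\hat\rho'\ge\rho/2,\qquad \|N'\|^2\lesssim\kappa^2\rho(m+p)L,\qquad \max_j\|N'_{\cdot j}\|^2\lesssim\kappa^2(\rho m+L).$$

Lemma B.2 applies by (3), and we work on its event and on (6). Let the columns of $U$ be an orthonormal basis of the column space of $X$. By Lemma A.2, $U^\top(Z-\hat\rho X)\beta\in\mathbb R^r$ is $C\kappa\|\beta\|$-subgaussian, and likewise for the test data. By Fact C.3, outside a further event of probability $2e^{-10L}$,
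$$\|PE\beta\|^2\lesssim\frac{\kappa^2(r+L)\|\beta\|^2}{\rho^2},\qquad \|P'E'\beta\|^2\lesssim\frac{\kappa^2(r'+L)\|\beta\|^2}{\rho^2}. \tag{11}$$

*Bounding $X'\eta$.* Since $\hat P\tilde Z=A$, we have $\hat PD=\hat PE$. The proof of Lemma A.1 shows that $\|Hh\|\le\delta^2\|\beta\|$. Thus (8) and Lemma B.1, followed by (6), (7) and (11), give
$$\begin{aligned}\|H\eta\|&\le\frac2{s_r}\Big(\|\hat P\varepsilon\|+\|PE\beta\|+2\delta\|E\|\|\beta\|\Big)+\delta^2\|\beta\|\\&\lesssim\frac{\sqrt{r+L}}{s_r}\Big(\sigma+\frac{\kappa\|\beta\|}{\rho}\Big)+\frac{\kappa^2\|\beta\|}{\mathsf{snr}^2}.\end{aligned}$$
Because $X'=X'H'$ and $\|X'\|^2\le mp$,
$$\|X'\eta\|^2/m\le2p\|H_\perp H'\|^2\|\eta\|^2+2p\|H\eta\|^2.$$
With (2), this gives the first three terms of (4).

*Bounding $D'\eta$.* As in Appendix A, $\|D'\|\le2\|E'\|$, and $E'=N'/\hat\rho'$. Lemma B.2 yields
$$\|D'\|^2\lesssim\frac{\kappa^2(m+p)L}{\rho},\qquad\text{so}\qquad \delta'^2\lesssim\frac{\kappa^2\rho L}{\mathsf{snr}_{\rm test}^2}. \tag{12}$$
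The first inequality and (2) bound $\|D'\eta\|^2/m$ by a constant times the fourth term of (4).

*Bounding $D'\beta$.* From $A'=\hat P'(X'+E')$,
$$D'\beta=\hat P'E'\beta-(I-\hat P')P'X'\beta .$$
We have $\|X'\beta\|^2\le m\|\beta\|_1^2$. The column bound of Lemma B.2 gives $\|E'\beta\|^2\lesssim\kappa^2(m/\rho+L/\rho^2)\|\beta\|_1^2$. By Lemma B.1 for the test matrices and (11),
$$\begin{aligned}\frac{\|D'\beta\|^2}{m}&\lesssim\frac{\|P'E'\beta\|^2+(1\wedge\delta'^2)\|E'\beta\|^2+\delta'^2\|X'\beta\|^2}{m}\\&\lesssim\kappa^2\|\beta\|_1^2\Big(\frac{r'+L}{\rho^2m}+\frac{\delta'^2}{\rho}\Big).\end{aligned}$$
Now $r'(s'_{r'})^2\le\|X'\|_F^2\le mp$ implies $r'/(\rho^2m)\le\mathsf{snr}_{\rm test}^{-2}$. Together with $r'+L\le2r'L$ and (12), this gives the fifth term of (4). Substituting the three estimates in (10) proves the high-probability bound.

*Bound in expectation.* Clipping cannot increase the distance to a point of $[-b,b]$. Hence $\mathrm{MSE}^{\rm trunc}_{\rm test}\le\mathrm{MSE}_{\rm test}\wedge4b^2$. Use the first bound on the event above and the second on its complement. ∎

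### B.1 Proof of Lemma B.1

Since $(I-\hat P)A=0$, we have $(I-\hat P)P=-(I-\hat P)DX^\dagger$, which has norm at most $\delta$.

The second claim is trivial if $\delta>1/2$. Otherwise $\|A^\dagger\|\le2/s_r$, so $(I-P)\hat P=(I-P)DA^\dagger$ has norm at most $2\delta$. Transpose, and write $\hat Pg=\hat PPg+\hat P(I-P)g$. ∎

### B.2 Proof of Lemma B.2

Let $t=11\log(mp)$, so that $1\le t\le 11L$. The hypothesis gives $t\lesssim\sqrt{m+p}\le\rho(m+p)$ and $\rho mp\ge\sqrt{mp}$. By Fact C.4, $\hat\rho'<\rho/2$ has probability at most $e^{-\sqrt{mp}/8}$.

Let $G=Z'-\rho X'$, whose entries are $\pi_{ij}w_{ij}+(\pi_{ij}-\rho)x_{ij}$ for $i>n$. By Fact C.2, except with probability $2e^{-2t}$,
$$\|N'-G\|\le\sqrt{mp}\,|\hat\rho'-\rho|\le\sqrt t .$$
It therefore suffices to prove the two norm bounds for $G$.

*Rows and columns.* Fix a row or column of $G$, of length $q$, and let $\nu$ be its number of observed entries. By the scalar case of Fact C.4, $\nu\le8\rho q+t$ except with probability $e^{-t}$.

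Given the mask, its $\nu$ observed noise entries form a $CK$-subgaussian vector. This holds by assumption for a row and by independence for a column. By Fact C.3, their squared norm is $\lesssim K^2(\nu+t)$ except with probability $e^{-t}$. The squares of the terms $(\pi_{ij}-\rho)x_{ij}$ sum to at most $\nu+\rho^2q$.

So, except with probability $2(m+p)e^{-t}$, every column has squared norm $\lesssim\kappa^2(\rho m+t)$, and every row $g_i$ satisfies $\|g_i\|^2\le B:=C\kappa^2(\rho p+t)$.

*Operator norm.* For a unit vector $v$, conditioning on $w_i$ gives
$$\mathbb E\langle g_i,v\rangle^2=\rho(1-\rho)\sum_jv_j^2(x_{ij}^2+\mathbb Ew_{ij}^2)+\rho^2\,\mathbb E\langle w_i,v\rangle^2\lesssim\kappa^2\rho .$$
Apply Fact C.4 to the independent matrices $Y_i=g_ig_i^\top\mathbf 1\{\|g_i\|^2\le B\}$, with $\mu=C\kappa^2\rho m$. On the preceding event their sum is $G^\top G$. Outside a further event of probability $pe^{-t}$,
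$$\|G\|^2\lesssim\kappa^2\big(\rho m+(\rho p+t)t\big)\lesssim\kappa^2\rho(m+p)t .$$
The failure probabilities add up to $O((mp)^{-10})$. ∎

## Appendix C. Standard Inequalities

Theorem 4.1 uses only Facts C.1–C.3.

**Fact C.1 (Weyl).** The $j$-th singular values of two matrices $M,M'$ of the same size differ by at most $\|M-M'\|$.

**Fact C.2 (Subgaussian variables; see [7, Chapter 2]).**

- A mean-zero variable with $\psi_2$-norm at most $K$ is $CK$-subgaussian.
- A centered Bernoulli variable is $\tfrac12$-subgaussian (Hoeffding's lemma).
- A sum of independent $\tau_i$-subgaussian variables is $(\sum\tau_i^2)^{1/2}$-subgaussian.
- A $\tau$-subgaussian variable exceeds $x>0$ with probability at most $e^{-x^2/(2\tau^2)}$.

**Fact C.3 (Net bound).** If $G\in\mathbb R^{a_1\times a_2}$ is $\tau$-subgaussian and $t>0$, then $\|G\|^2\le24\tau^2(a_1+a_2+t)$ with probability at least $1-e^{-t}$.

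*Proof.* By volume comparison, the two unit spheres have $\tfrac14$-nets of sizes at most $9^{a_1}$ and $9^{a_2}$. Moving $u$ and $v$ to their nearest net points changes $u^\top Gv$ by at most $\|G\|/2$, so $\|G\|$ is at most twice the maximum over the nets. That maximum exceeds $\tau\sqrt{6(a_1+a_2+t)}$ with probability at most $9^{a_1+a_2}e^{-3(a_1+a_2+t)}\le e^{-t}$. ∎

**Fact C.4 (Chernoff bounds; see [6, Theorem 1.1]).** Let $Y_i$ be independent positive semidefinite $a\times a$ matrices with $\|Y_i\|\le B$ and $\|\sum\mathbb EY_i\|\le\mu$. For $x\ge\mu$, we have $\mathbb P(\|\sum Y_i\|\ge x)\le a(e\mu/x)^{x/B}$. In particular, for $t>0$,
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge8\mu+Bt\Big)\le ae^{-t}.$$
Also, a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
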